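# INFINITE ARMS BANDIT: THE PRICE OF FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

> Berry et al. (1997) showed that a regret of $\sqrt{2n}$ is unavoidable in the infinite arms bandit problem with Bernoulli rewards and uniform prior. The confidence bound target (CBT) algorithm of Chan and Hu (2018) attains this bound and extends to other priors and rewards, using statistics whose range grows with $n$. We determine how far this memory can be reduced. Suppose that each arm is monitored by a randomized automaton with $m$ states, and that the horizon is geometric with mean $n$. The smallest regret is of order $n/\log n$ for $m=1$. It is asymptotically $\frac2\pi\sqrt{2n\log n}$ for $m=2$, and $\sqrt{2n\,\frac m\pi\tan\frac\pi m}$ for $m\ge3$. We obtain the corresponding results for every prior exponent $\beta$, and show that for a fixed horizon the smallest relative excess over CBT is asymptotically $\pi^2\beta/(6m^2)$. For continuous scale families one state suffices for optimality if the shape of the distribution is known. If the shape is unknown, the Bernoulli constant returns.

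## 1. Introduction

Berry, Chen, Zame, Heath and Shepp (1997) studied infinitely many Bernoulli arms with a uniform prior, and proved a regret lower bound of $\sqrt{2n}$ for $n$ trials. Their simplest strategy discards an arm at its first failure. It needs no memory, but its regret is of order $n/\log n$. Bonald and Proutière (2013) came arbitrarily close to the lower bound by counting successes up to a large multiple of $\sqrt n$. Chan and Hu (2018) attained it with CBT, which tracks the sample size, mean and variance of the current arm. CBT applies to discrete and continuous rewards alike, and is not told their distributions.

None of these three algorithms returns to a discarded arm, so all that they store concerns the current arm. We ask how much must be stored.

The study of bandits with finite memory began with Robbins (1956). Hellman and Cover (1970) and Cover and Hellman (1970) found the best long-run performance of a randomized $m$-state automaton in testing two hypotheses and in a two-armed bandit. We use their model of memory. For later work on automata and bandits see Börgers and Morales (2004) and Liu and Halpern (2020), and for a survey see Berg, Ordentlich and Shayevitz (2023). Regret under space constraints is studied by Liau, Price, Song and Yang (2018) for finitely many arms, and by Lyu and Huang (2026) for Lipschitz bandits.

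For infinitely many independent arms the closest work is Herschkorn, Peköz and Ross (1996). Their policies retain nothing about discarded arms, but their criterion is long-run average reward and they do not restrict the number of states. We know of no earlier trade-off between states and regret in the infinite arms problem.

Let the prior density of the mean loss behave like $\alpha\mu^{\beta-1}$ near 0. Our results are as follows.

1. For Bernoulli losses, the optimal order of regret is attainable with $m$ states if and only if $m>\beta+1$. We find the order for every $m$.

2. For $m>\beta+1$ and a geometric horizon, the smallest regret exceeds the Chan–Hu value by exactly the factor
$$J_\beta(m)=\frac{H\big(\frac{\beta+1}m\big)^{\beta/(\beta+1)}}{H\big(\frac\beta m\big)},\qquad\text{where } H(z)=\frac{\pi z}{\sin\pi z}.\tag{1.1}$$

3. For a fixed horizon the factor is $1+[1+o(1)]\pi^2\beta/(6m^2)$ as $m\to\infty$. Thus no bounded memory matches CBT on Bernoulli losses, but every unbounded memory does. The upper bound holds for a wider class of losses than that of Chan and Hu.

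4. For continuous scale families, a rule with no memory is optimal when the shape of the distribution is known. For stationary rules that must work for all shapes, as CBT does, the factor under a geometric horizon is again exactly $J_\beta(m)$.

Section 2 defines the problem and Section 3 recalls earlier results. Section 4 describes a ladder algorithm. Section 5 gives the lower bound and the optimality of the ladder. Section 6 treats unknown loss distributions, and Section 7 tabulates the constants. Section 8 is a guide to the remaining proofs.

## 2. Problem set-up

The arms have mean losses $\mu_1,\mu_2,\ldots$, which are i.i.d. with density $g$ on $(0,\infty)$. An arm with mean $\mu$ produces i.i.d. losses $X\ge0$ with distribution $F_\mu$. A loss is one minus a reward, so a Bernoulli loss of 1 is a failure. We write $E_\mu$ for expectation given $\mu$, and $E_g$ when $\mu$ is drawn from $g$. Let $p(\zeta)=P_g(\mu\le\zeta)$. Following Chan and Hu, we assume throughout:

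(A1) $g(\mu)\sim\alpha\mu^{\beta-1}$ as $\mu\to0$ for some $\alpha,\beta>0$, and $\lambda:=E_g[\mu/P_\mu(X>0)]<\infty$.

Here $\lambda=1$ for Bernoulli losses and $\lambda=E_g\mu$ for continuous losses. Put $\kappa=\beta/(\beta+1)$, and define $\zeta_n$ by
$$\alpha n\zeta_n^{\beta+1}=\lambda\beta(\beta+1).\tag{2.1}$$

The regret $R_n$ is the expected total loss in $n$ trials. The regret $\tilde R_n$ is the expected total loss in $N$ trials, where $N$ is an independent, unannounced geometric variable with mean $n$. Equivalently, trial $t$ has weight $\gamma^{t-1}$, where $\gamma=1-1/n$.

An **$m$-state test** consists of an initial distribution on $\{1,\ldots,m\}$ and a time-invariant randomized rule. The rule maps the current state and the latest loss either to a new state or to the decision to discard the arm. The lifetime $T\in\{1,2,\ldots,\infty\}$ is the number of plays until the arm is discarded. As in Hellman and Cover (1970), the transition probabilities and the randomization are not charged to memory.

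An **$m$-state algorithm** plays the arms in turn, without recall, and monitors each by an $m$-state test. The test for arm $k$ may depend on $n$, $g$, the family $F_\mu$, and everything observed before arm $k$. In particular, automata that carry their state from one arm to the next are included. The algorithm is **stationary** if it uses the same test on every arm. All our upper bounds are for stationary algorithms. Let $R_{n,m}$ and $\tilde R_{n,m}$ be the infima of the two regrets over $m$-state algorithms.

For a given test let
$$Q(\mu)=1-E_\mu\gamma^T,\qquad W(\mu)=nQ(\mu)=E_\mu(T\wedge N)\ge1.\tag{2.2}$$
Suppose that arm $k$ is started after $t_k$ trials, and that its test has function $W_k$. Since $\mu_k$ is independent of $(t_k,W_k)$, for every $\rho$,
$$\tilde R_n-n\rho=E\sum_k\gamma^{t_k}\int(\mu-\rho)W_k(\mu)g(\mu)\,d\mu.\tag{2.3}$$
It follows that a stationary algorithm has
$$\tilde R_n=\frac{E_g[\mu W(\mu)]}{E_gQ(\mu)},\tag{2.4}$$
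and that $\tilde R_{n,m}$ is the infimum of (2.4) over $m$-state tests.

## 3. Preliminary background

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants. Limits are as $n\to\infty$ with $m$ fixed, unless stated otherwise.

For Bernoulli losses, Bonald and Proutière (2013) showed that every algorithm has $R_n\ge[1+o(1)]n\zeta_n$. For the uniform prior $n\zeta_n=\sqrt{2n}$. For that prior their two-target algorithm comes within a factor $1+1/(2f)$ of the bound, by counting up to $f$ failures and about $f\sqrt{n/2}$ successes.

CBT discards the current arm when a lower confidence bound for its mean exceeds $\zeta_n$. Theorem 1 of Chan and Hu (2018) gives $R_n\sim n\zeta_n$ under (A1) and the following conditions, of which we list the parts relevant here.

- Their (A2) asks that $P_\mu(X>0)\ge a_1(\mu\wedge1)$ for some $a_1>0$.
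- Either the losses are integer-valued, their (B1), or they are continuous with $\sup_\mu P_\mu(X\le c\mu)\to0$ as $c\to0$, their (B2).
- Both (B1) and (B2) require exponential moment bounds, and $E_\mu X^4=O(\mu)$ as $\mu\to0$.

Their example of (B2) is the scale family $X=\mu Z$, where $Z$ is continuous with mean 1 and has an exponential moment.

## 4. Proposed methodology

The ladder has $m$ rungs, a climbing probability $a$ and a loss scale $B$.

**Ladder algorithm**

1. Place a new arm on rung 1.
2. Play the arm and observe its loss $X$.
   - (a) With probability $(X/B)\wedge1$, move it down one rung. If it was on rung 1, discard it and return to step 1.
   - (b) Otherwise, if it is below rung $m$, move it up one rung with probability $a$.
3. Repeat step 2.

For Bernoulli losses we take $B=1$, so that each failure costs a rung. The case $m=1$ is then the 1-failure strategy. Counters of this shape go back to Tsetlin (1961) and to Hellman and Cover (1970). Our contribution is their tuning and their optimality in the present problem.

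When $a$ is small, a typical arm never climbs and is discarded at its first failure. An arm with $\mu$ much smaller than $a$ reaches the top, and has mean lifetime about $a^{m-1}\mu^{-m}$. If $a^{m-1}=n\xi^m$, then its chance of outlasting the geometric horizon is about $\ell(\mu/\xi)$, where
$$\ell(x)=\frac1{1+x^m}.$$
The ladder thus replaces the sharp target of CBT by a soft target $\xi$. The next section shows that $m$ states cannot produce a sharper one.

## 5. Optimality

The lemmas and theorems of this section concern Bernoulli losses.

### 5.1 Regret lower bound

Let $y(\mu)=\mu/(1-\mu)$. Lemma 1 is a version, for discounted lifetimes, of the likelihood ratio bound of Hellman and Cover (1970). See Leighton and Rivest (1986) for the related representation of state probabilities by polynomials.

**Lemma 1.** *Let $Q(\mu)=1-E_\mu\gamma^T$ for an $m$-state test and any $\gamma\in(0,1)$. For each $\rho\in(0,1)$ there is $\xi\in(0,\infty]$ such that*
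$$Q(\mu)\le\ell(y(\mu)/\xi)\ \text{ for }\mu\le\rho,\qquad Q(\mu)\ge\ell(y(\mu)/\xi)\ \text{ for }\mu\ge\rho.$$

**Proof.** Before each play, halt with probability $1-\gamma$. Then $Q>0$ is the probability of halting before discarding. Let $D=(1-Q)/Q$.

Allow each state $j$ its own failure probability $\mu^{(j)}$, and vary only one of these. Let $s_0$ and $d_0$ be the probabilities of halting and of discarding without ever occupying state $j$, and let $c=1-s_0-d_0$. These do not depend on $\mu^{(j)}$. Starting from $j$, let $s$ and $d$ be the probabilities of halting and of discarding before the next return to $j$. Then
$$D=\frac{d_0(s+d)+cd}{s_0(s+d)+cs}.$$
Both $s$ and $d$ are non-negative linear combinations of $1-\mu^{(j)}$ and $\mu^{(j)}$. Hence $D=(r_0+r_1y)/(r_2+r_3y)$, with $y=y(\mu^{(j)})$ and all $r_i\ge0$. So $D/y$ is non-increasing in $\mu^{(j)}$.

Raising the $m$ failure probabilities one at a time shows that $D(\mu)/y(\mu)^m$ is non-increasing in $\mu$. Choose $\xi$ so that $D(\rho)=(y(\rho)/\xi)^m$. ∎

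We next find the best soft target. For $m\ge\beta+1$ let
$$H_0=H(\tfrac\beta m),\qquad H_1=\begin{cases}H(\frac{\beta+1}m),&m>\beta+1,\\ \log n,&m=\beta+1,\end{cases}$$
$$\rho_n=\zeta_nH_1^\kappa/H_0,\qquad \xi_n=\zeta_nH_1^{-1/(\beta+1)}.\tag{5.1}$$
Thus $\rho_n=J_\beta(m)\zeta_n$ when $m>\beta+1$.

Let $0\le f\le g$ with $f(\mu)\sim\alpha\mu^{\beta-1}$, and put $M_i(\xi)=\int\mu^i\ell(y(\mu)/\xi)f(\mu)\,d\mu$. As $\xi\to0$,
$$M_0(\xi)\sim\frac\alpha\beta H_0\xi^\beta,\qquad M_1(\xi)\sim\frac\alpha{\beta+1}\xi^{\beta+1}\times\begin{cases}H(\frac{\beta+1}m),&m>\beta+1,\\(\beta+1)\log(1/\xi),&m=\beta+1.\end{cases}\tag{5.2}$$
Indeed, outside any fixed neighborhood of 0 the integrals are $O(\xi^m)$. Near 0 we substitute $\mu=\xi x$, and use $\int_0^\infty sx^{s-1}\ell(x)\,dx=H(s/m)$ for $0<s<m$ and $\int_0^Kmx^{m-1}\ell(x)\,dx=\log(1+K^m)$. By (2.1),
$$nM_0(\xi_n)\sim\lambda(\beta+1)/\rho_n,\qquad nM_1(\xi_n)\to\lambda\beta.\tag{5.3}$$
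The same calculation gives (5.2) and (5.3) with $\mu$ in place of $y(\mu)$, for any losses satisfying (A1).

**Lemma 2.** *Let $m\ge\beta+1$ and $\rho=\theta\rho_n$, with $\theta>0$ fixed. Then*
$$\sup_{0<\xi\le\infty}n[\rho M_0(\xi)-M_1(\xi)]\le\theta^{\beta+1}+o(1).$$

**Proof.** We need only consider $\xi$ with $M_1(\xi)<\rho M_0(\xi)$. Since $M_0$ is bounded and $M_1$ is positive and increasing, these $\xi$ tend to 0 uniformly. By (5.2) they are $O(\rho)$, so $(\beta+1)\log(1/\xi)\ge[1+o(1)]\log n$. In both cases of (5.2), therefore,
$$\rho M_0-M_1\le[1+o(1)]\frac\alpha\beta H_0\rho\,\xi^\beta-[1+o(1)]\frac\alpha{\beta+1}H_1\xi^{\beta+1}.$$
The maximum of the right side over $\xi$ is asymptotic to $\frac\alpha{\beta(\beta+1)}(H_0\rho)^{\beta+1}H_1^{-\beta}=\theta^{\beta+1}/n$. ∎

The supremum in Lemma 2 plays the role of $nE_g(\rho-\mu)^+$ in Lemma 1 of Chan and Hu. It bounds what a new arm can gain against a loss rate of $\rho$. For $\theta<1$ this gain does not pay for the one failure needed to try the arm. Section A turns this into the following bound, allowing also for tests that discard an arm before it fails.

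**Lemma 3.** *If $m\ge\beta+1$, then $\tilde R_{n,m}\ge[1+o(1)]n\rho_n$.*

### 5.2 Optimality of the ladder

**Theorem 1.** *For Bernoulli losses,*
$$\tilde R_{n,m}\sim\begin{cases}J_\beta(m)\,n\zeta_n,&m>\beta+1,\\ H(\kappa)^{-1}(\log n)^\kappa\,n\zeta_n,&m=\beta+1,\end{cases}$$
*and the ladder with $a^{m-1}=n\xi_n^m$ attains these values. For smaller $m$,*
$$\tilde R_{n,m}\asymp\begin{cases}n^{\beta/m},&\beta<m<\beta+1,\\ n/\log n,&m=\beta,\\ n,&m<\beta,\end{cases}$$
*and the ladder with $a=1$ attains these orders.*

**Example 1.** For the uniform prior, $\tilde R_{n,1}\asymp n/\log n$, and
$$\tilde R_{n,2}\sim\frac2\pi\sqrt{2n\log n},\qquad \tilde R_{n,m}\sim\sqrt{2n\,\frac m\pi\tan\frac\pi m}\quad(m\ge3).$$
With two bits of memory the optimal regret is asymptotically $\sqrt{8n/\pi}$.

**Theorem 2.** *For Bernoulli losses and a fixed horizon, the following hold.*

*(a) For all $m$ and $n\ge2$, $\frac18\tilde R_{n,m}\le R_{n,m}\le4\tilde R_{n,m}$.*

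*(b) Both $\liminf_nR_{n,m}/(n\zeta_n)$ and $\limsup_nR_{n,m}/(n\zeta_n)$ are*
$$1+[1+o(1)]\frac{\pi^2\beta}{6m^2}\quad\text{as }m\to\infty.$$

Since $R_{n,m}$ is non-increasing in $m$, it follows that $R_{n,m_n}\le[1+o(1)]n\zeta_n$ if and only if $m_n\to\infty$. To come within a factor $1+\epsilon$ of CBT, the number of states that is necessary and sufficient is asymptotic to $\pi\sqrt{\beta/(6\epsilon)}$ as $\epsilon\to0$. We do not determine the fixed-horizon constant for each individual $m$.

## 6. Methodology for unknown loss distributions

For general losses we add a screening state below the ladder and an accepting state above it. Let $d=m-2>\beta+1$, and put
$$\delta=\zeta_n^{1/3},\qquad B=\log n,\qquad \xi=\zeta_nH(\tfrac{\beta+1}d)^{-1/(\beta+1)}.$$

**Screened ladder**

1. A new arm starts in the screening state. After each play there, discard it if $X>\delta$. Otherwise move it to rung 1 with probability $\delta$.
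2. On rungs $1,\ldots,d$ follow the ladder algorithm with scale $B$. The climbing probability is $\xi$ on the rungs below $d$, and $\xi B^{-d}$ on rung $d$.
3. An arm that climbs from rung $d$ is accepted, and is never discarded.

Like CBT, this algorithm depends on the family $F_\mu$ only through the number $\zeta_n$. Consider:

(C1) There is $a_1>0$ with $E_\mu(X\wedge1)\ge a_1(\mu\wedge1)$ for all $\mu$.

(C2) $\lim_{b\to\infty}\limsup_{\mu\to0}\mu^{-1}E_\mu(X-b)^+=0$.

**Theorem 3.** *Assume (C1), (C2) and $m>\beta+3$. For the screened ladder, both $R_n$ and $\tilde R_n$ are at most $[J_\beta(m-2)+o(1)]n\zeta_n$.*

**Example 2.** The conditions of Chan and Hu imply (C1) and (C2). For integer-valued losses, (C1) is their (A2). Under their (B2), choose $c<1$ with $P_\mu(X>c\mu)\ge\frac12$ for all $\mu$. Then (C1) holds with $a_1=c/2$. In both cases (C2) follows from $(X-b)^+\le X^4/b^3$. Letting $m$ grow slowly, we recover the regret $n\zeta_n$ of CBT with no exponential moment conditions.

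Continuous losses can have unbounded likelihood ratios, and then Lemma 1 does not apply. Let $\mathcal Z$ be the class of continuous random variables $Z\ge0$ with mean 1 and all moments finite. For $X=\mu Z$, neither $\lambda=E_g\mu$ nor $\zeta_n$ depends on $Z$.

**Theorem 4.** *Let $X=\mu Z$ with $Z\in\mathcal Z$.*

*(a) If the distribution of $Z$ is known, then $R_{n,1}\sim\tilde R_{n,1}\sim n\zeta_n$. No algorithm, whatever its memory, does asymptotically better.*

*(b) If $m>\beta+1$, then*
$$\inf\ \sup_{Z\in\mathcal Z}\ \limsup_{n\to\infty}\frac{\tilde R_n}{n\zeta_n}=J_\beta(m),$$
*where the infimum is over sequences of stationary $m$-state algorithms that do not depend on $Z$. A ladder attains the infimum, and the value is unchanged if $Z$ is required to be bounded.*

So for the continuous example of Chan and Hu, memory is needed only because the loss distribution is left unspecified.

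## 7. Numerical values

Table 1 evaluates (1.1). The entries are limiting constants and not simulation results. An entry $\infty$ means that the optimal order of regret cannot be reached.

| | $m=3$ | $m=4$ | $m=5$ | $m=8$ | $m=16$ |
|---|---|---|---|---|---|
| $\beta=1$ | 1.286 | 1.128 | 1.075 | 1.027 | 1.007 |
| $\beta=2$ | $\infty$ | 1.420 | 1.194 | 1.059 | 1.013 |
| $\beta=3$ | $\infty$ | $\infty$ | 1.500 | 1.100 | 1.020 |

Table 1. The limit of $\tilde R_{n,m}/(n\zeta_n)$ for Bernoulli losses.

Since $\log H(z)=\pi^2z^2/6+O(z^4)$ as $z\to0$,
$$J_\beta(m)=1+\frac{\pi^2\beta}{6m^2}+O(m^{-4})\quad\text{as }m\to\infty.\tag{7.1}$$

## 8. Supplementary materials

Section A proves Lemma 3. Sections B, C, D and E prove Theorems 1, 2, 3 and 4.

## A. Proof of Lemma 3

Lemma 4 accounts for the cost of trying an arm, and is used again in Section C. For an integer $L\ge1$ let $g_L(\mu)=(1-\mu)^Lg(\mu)$ and $\lambda_L=1-\int g_L$. Then $\lambda_L\to1$ as $L\to\infty$.

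**Lemma 4.** *Let the losses be Bernoulli. Let $\Phi(\mu,t)$ be bounded, with $\Phi(\mu,0)=0$ and $\Phi(\mu,t)\ge-n(\rho-\mu)^+$. Suppose that for some $0\le\omega<\lambda_L$, every $m$-state test satisfies*
$$\int E_\mu\Phi(\mu,T)\,g_L(\mu)\,d\mu\ge-\omega.\tag{A.1}$$
*Then every $m$-state test satisfies*
$$E_g\big[\mu(T\wedge L)+\Phi(\mu,(T-L)^+)\big]\ge\Big(1-\frac\omega{\lambda_L}\Big)E_g\mu-Ln\rho^2p(\rho).\tag{A.2}$$

**Proof.** Let $w$ be the probability that $T>L$, given that the first $L$ losses are zero. It does not depend on $\mu$. For $t\le L$ we have $P_\mu(T\ge t)\ge w(1-\mu)^{t-1}$. Also $T\ge1$. Hence
$$E_g[\mu(T\wedge L)]\ge(w\lambda_L)\vee E_g\mu\ge w\omega+\Big(1-\frac\omega{\lambda_L}\Big)E_g\mu.$$

With probability $w(1-\mu)^L$, the first $L$ losses are zero and $T>L$. Given this event, $T-L$ is the lifetime of an $m$-state test whose initial distribution does not depend on $\mu$. By (A.1), the event contributes at least $-w\omega$ to $E_g\Phi(\mu,(T-L)^+)$.

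Any other non-zero contribution requires a failure among the first $L$ losses, which has probability at most $L\mu$. Such contributions total at least $-LnE_g[\mu(\rho-\mu)^+]\ge-Ln\rho^2p(\rho)$. ∎

**Proof of Lemma 3.** Fix $0<\theta<1$, and choose $\omega$ and $L$ with $\theta^{\beta+1}<\omega<\lambda_L$. Let $\rho=\theta\rho_n$ and $\Phi(\mu,t)=n(\mu-\rho)(1-\gamma^t)$.

By Lemma 1, each test has a $\xi$ such that $(\mu-\rho)Q(\mu)\ge(\mu-\rho)\ell(y(\mu)/\xi)$ for all $\mu$. Lemma 2 with $f=g_L$ therefore gives (A.1) for large $n$. Since $n\rho^2p(\rho)\to0$, the right side of (A.2) has a positive limit. Moreover $L\rho\to0$ and
$$\Phi(\mu,T)\ge\gamma^L\big[\mu(T\wedge L)+\Phi(\mu,(T-L)^+)\big]-L\rho.$$
So for large $n$, every test has $E_g[(\mu-\rho)W(\mu)]=E_g\Phi(\mu,T)\ge0$. By (2.3), $\tilde R_{n,m}\ge\theta n\rho_n$. Now let $\theta\to1$. ∎

## B. Proof of Theorem 1

For the ladder, let $h=E_\mu[(X/B)\wedge1]$ be the probability of a downward step. Put $u=a(1-h)/h$ and $\tau=E_\mu T$.

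**Lemma 5.** *We have $W\le\tau=h^{-1}\sum_{j=0}^{m-1}u^j$. Moreover, for some $\tau'$,*
$$0\le W-\frac\tau{1+\tau'/(n-1)}\le1,\qquad \tau\le\tau'\le\tau\sum_{j=0}^{m-1}(u\vee1)^{-j}.$$

**Proof.** Let $\tau_i$ be the mean time to pass from rung $i$ to rung $i-1$. Then $\tau_m=1/h$ and $\tau_i=1/h+u\tau_{i+1}$, so $\tau_i=h^{-1}\sum_{j=0}^{m-i}u^j$. In particular $\tau=\tau_1$ and $\tau_i\le\tau(u\vee1)^{1-i}$.

The mean remaining lifetime from rung $i$ is $\tau_1+\cdots+\tau_i$. Hence $\tau'=E_\mu(T-N\mid T>N)$ lies in the stated range. Since
$$P_\mu(T>N)=\frac1n\sum_{t\ge1}\gamma^{t-1}P_\mu(T\ge t+1)=\frac{W-1}{n-1},$$
we have $\tau=W+\tau'(W-1)/(n-1)$. That is, $W=1+(\tau-1)/[1+\tau'/(n-1)]$. If $P_\mu(T>N)=0$, this holds with $\tau'=\tau$. ∎

The next lemma also gives the upper bound in Theorem 4(b).

**Lemma 6.** *Let $m\ge\beta+1$. Suppose either that the losses are Bernoulli and $B=1$, or that $X=\mu Z$ with $Z\in\mathcal Z$ and $B=1/\log\log n$. Then the ladder with $a^{m-1}=n(\xi_n/B)^m$ has $\tilde R_n\le[1+o(1)]n\rho_n$.*

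**Proof.** By (5.1), $a\to0$ and $(aB/\xi_n)^{m-1}=n\xi_n/B\to\infty$. We have $h=\varphi(\mu/B)$, where $\varphi(x)$ is $x\wedge1$ in the first case and $E(xZ\wedge1)$ in the second. In both cases $\varphi$ is concave and non-decreasing, and $\varphi(x)\sim x$ as $x\to0$. Fix a small $\epsilon>0$ and let $n$ be large.

For $\mu>\epsilon aB$ we have $u\le2/\epsilon$ and $\mu/h\le(\mu\vee1)/\varphi(1)$. For fixed $\mu$ we have $u\to0$ and $h\to P_\mu(X>0)$. Dominated convergence gives
$$E_g[\mu W;\,\mu>\epsilon aB]\le E_g[\mu\tau;\,\mu>\epsilon aB]\to\lambda.\tag{B.1}$$

Uniformly over $\mu\le\epsilon aB$ we have $h\sim\mu/B$ and $u\sim aB/\mu\ge1/\epsilon$. By Lemma 5, both $\tau$ and $\tau'$ are then $[1+O(\epsilon)]n(\xi_n/\mu)^m$, and
$$[1-O(\epsilon)]\,n\ell(\mu/\xi_n)\le W\le[1+O(\epsilon)]\,n\ell(\mu/\xi_n)+1.$$
Combining this with (B.1), (5.3) and $\epsilon aB/\xi_n\to\infty$, we get
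$$E_g[\mu W]\le\lambda(\beta+1)+O(\epsilon),\qquad E_gW\ge[1-O(\epsilon)]\lambda(\beta+1)/\rho_n.$$
Apply (2.4) and let $\epsilon\to0$. ∎

**Proof of Theorem 1.** Lemmas 3 and 6 cover $m\ge\beta+1$. Let $m<\beta+1$, and put $\Psi(x)=E_g(1\wedge x\mu^{-m})$. This function is concave and non-decreasing, with $\Psi(0)=0$ and $\Psi(1/n)\ge1/n$. As $x\to0$ it is of order $x^{\beta/m}$ if $m>\beta$, of order $x\log(1/x)$ if $m=\beta$, and of order $x$ if $m<\beta$. So it suffices to show that $\tilde R_{n,m}\asymp1/\Psi(1/n)$.

For the ladder with $a=B=1$, Lemma 5 gives $\tau\asymp\mu^{-m}$ and $W\asymp\tau\wedge n$, uniformly in $\mu$. Since $m<\beta+1$, we have $E_g[\mu W]=O(1)$. Also $E_gQ\asymp\Psi(1/n)$. The upper bound follows from (2.4).

For the lower bound take any test, and let $c=E_g[\mu W]\ge E_g\mu$. Fix an interval $[x_1,x_2]\subset(0,1)$ of positive prior probability. It contains a point $\rho$ with $Q(\rho)\le K_1c/n$, where $K_1$ depends only on $g$ and the interval.

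If $K_1c/n\ge\frac12$, then (2.4) is at least $c\ge n/(2K_1)$, which suffices. Otherwise the $\xi$ of Lemma 1 satisfies
$$\xi^m=y(\rho)^m\frac{Q(\rho)}{1-Q(\rho)}\le\frac{K_2c}n,\qquad K_2=2K_1y(x_2)^m.$$
Since $Q(\mu)\le(\xi/\mu)^m$ for $\mu\le\rho$,
$$E_gQ\le\Psi\Big(\frac{K_2c}n\Big)+\frac c{nx_1}\le\Big(1\vee K_2c+\frac c{x_1}\Big)\Psi(1/n).$$
As $c\ge E_g\mu$, the ratio $c/E_gQ$ is at least a constant multiple of $1/\Psi(1/n)$. ∎

## C. Proof of Theorem 2

**Proof of (a).** We use $\frac12(t\wedge n)\le n(1-\gamma^t)\le t\wedge n$. By (2.4), every test satisfies
$$E_g[\mu(T\wedge\tfrac n2)]\ge\tfrac12E_g[\mu W]\ge\frac{\tilde R_{n,m}}{4n}E_g(T\wedge n).$$
Each arm with $t_k\le n/2$ is played at least $T_k\wedge\frac n2$ times, and the sum of $T_k\wedge n$ over these arms is at least $n/2$. Hence $R_{n,m}\ge\tilde R_{n,m}/8$.

For a stationary algorithm, the sum of $T_k\wedge n$ over all arms played is at most $2n$. Wald's identity gives $R_n\le2nE_g[\mu(T\wedge n)]/E_g(T\wedge n)\le4\tilde R_n$. ∎

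**Proof of (b).** The upper bound follows from Theorem 3 and (7.1).

For the lower bound, the difficulty is that Lemma 1 controls Laplace transforms of $T$, and not $P_\mu(T\ge n)$. A test might sharpen its target by discarding arms part way through the horizon. We use a concave potential to show that such discards cost more than they gain.

Fix $0<c<\pi^2\beta/6$. Since $\int_0^\infty2z(1+e^z)^{-1}dz=\pi^2/6$, we can fix $K$ such that
$$I_K:=\int_0^K\frac{2z}{1+e^z}\,dz-2K^2e^{-K}>\frac c\beta.$$
Let $\theta=1+c/m^2$ and $\rho=\theta\zeta_n$. Let $V(s)=\zeta_1s^\kappa$, so that $V(n)=n\zeta_n$. Define
$$\Phi_n(\mu,t)=\mu(t\wedge n)-\theta\big[V(n)-V((n-t)^+)\big].$$
With $U=(T/n)\wedge1$ and $\psi(x)=(1-x)^\kappa-(1-x)$, we have
$$\Phi_n(\mu,T)=n\big[(\mu-\rho)U+\rho\psi(U)\big].\tag{C.1}$$
The function $\psi$ is continuous on $[0,1]$ and positive on $(0,1)$. In particular $\Phi_n\ge-n(\rho-\mu)^+$.

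*Step 1: reduction to a window around $\rho$.* Fix $m$ and $L$. The terms $o(1)$ in Steps 1 and 2 are as $n\to\infty$, uniformly over tests. Let $q(\mu)=E_\mu U$, and write
$$(\mu-\rho)q=-(\rho-\mu)^++|\mu-\rho|\,\big|q-\mathbf 1_{\{\mu<\rho\}}\big|.$$
By (2.1), $n\int(\rho-\mu)^+g_L\,d\mu\to\theta^{\beta+1}$. The other terms arising from (C.1) are non-negative, and we integrate them only over $\mu=\rho e^{z/m}$ with $|z|\le K$. There $|\mu-\rho|\ge\rho e^{-K/m}|z|/m$, and
$$n\rho\,g_L(\mu)\,d\mu=[1+o(1)]\,\beta(\beta+1)\theta^{\beta+1}e^{\beta z/m}\,\frac{dz}m.$$
It follows that
$$\int E_\mu\Phi_n(\mu,T)\,g_L\,d\mu\ge-\theta^{\beta+1}\Big[1-\frac{\beta(\beta+1)}{m^2}e^{-(\beta+1)K/m}I\Big]+o(1),\tag{C.2}$$
where
$$I=\int_{-K}^K\Big(|z|\,\big|q-\mathbf 1_{\{z<0\}}\big|+mE_\mu\psi(U)\Big)dz.$$

*Step 2: a lower bound on $I$.* The set of $x\in[0,1]$ with $|x-1+e^{-Kx}|\ge2e^{-K}$ is a compact subset of $(0,1)$, so $\psi$ is bounded away from zero on it. Hence there is $M$, depending only on $K$ and $\beta$, such that
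$$\big|U-(1-e^{-KT/n})\big|\le2e^{-K}+M\psi(U).$$
This also holds when $T\ge n$, because the left side is then at most $e^{-K}$. Let $Q^*(z)=1-E_\mu e^{-KT/n}$ at $\mu=\rho e^{z/m}$. If $m\ge KM$, then
$$I\ge\int_0^Kz\,[Q^*(z)+1-Q^*(-z)]\,dz-2K^2e^{-K}.$$

Apply Lemma 1 with $\gamma=e^{-K/n}$. For $0\le z\le K$ it gives
$$Q^*(-z)-Q^*(z)\le\ell\big(y(\rho e^{-z/m})/\xi\big)-\ell\big(y(\rho e^{z/m})/\xi\big).$$
The right side is zero if $\xi=\infty$. Otherwise it is the standard logistic probability of an interval of length $2z+o(1)$. That probability is largest when the interval is centered at 0, and is then $1-2/(1+e^z)+o(1)$. Therefore $I\ge I_K+o(1)$.

*Step 3: the inequality for one arm.* By (C.2), for $m\ge KM$ we have $\int E_\mu\Phi_n(\mu,T)g_L\,d\mu\ge-\omega_m+o(1)$, where
$$\omega_m=\theta^{\beta+1}\Big[1-\frac{\beta(\beta+1)}{m^2}e^{-(\beta+1)K/m}I_K\Big]=1-\frac{(\beta+1)(\beta I_K-c)}{m^2}+O(m^{-3}).$$
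Fix any $m\ge KM$ large enough that $0<\omega_m<1$. Since $\omega_m$ does not depend on $L$, we can choose $\omega$ and $L$ with $\omega_m<\omega<\lambda_L$. Then Lemma 4 applies to $\Phi_n$ for large $n$, and the right side of (A.2) has a positive limit.

As $V(n+L)-V(n)\le L\zeta_n$,
$$\Phi_{n+L}(\mu,T)\ge\mu(T\wedge L)+\Phi_n(\mu,(T-L)^+)-L\rho.$$
So there is $n_0$ such that $E_g\Phi_s(\mu,T)\ge0$ for all $s\ge n_0$ and all $m$-state tests.

*Step 4: summation over arms.* Let $s_k=(n-t_k)^+$ be the number of trials left when arm $k$ starts. Applying Step 3 conditionally on the past,
$$R_n=E\sum_k\mu_k(T_k\wedge s_k)\ge\theta\,E\sum_{k:\,s_k\ge n_0}[V(s_k)-V(s_{k+1})]\ge\theta[V(n)-V(n_0)].$$
Hence $\liminf_nR_{n,m}/(n\zeta_n)\ge1+c/m^2$ for all large $m$. Since $c<\pi^2\beta/6$ was arbitrary, (b) follows. ∎

## D. Proof of Theorem 3

Let $A(\mu)$ be the probability that an arm is accepted, and let $c_n$ be the expected loss on a new arm until it is accepted or discarded. By Wald's identity, both regrets are at most
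$$\frac{c_n+nE_g[\mu A(\mu)]}{E_gA(\mu)}.\tag{D.1}$$

*The screening state.* At each play an arm leaves this state with probability
$$h_0=P_\mu(X>\delta)+\delta P_\mu(X\le\delta)\ge\delta\vee E_\mu(X\wedge1).$$
Its mean loss there is $\mu/h_0$. By (C1) this is at most $(\mu\vee1)/a_1$, and it tends to $\mu/P_\mu(X>0)$. So the screening state contributes $\lambda+o(1)$ to $c_n$. By (C1) and Markov's inequality, the probability $\sigma(\mu)$ of reaching rung 1 satisfies
$$1-\frac\mu{\delta^2}\le\sigma(\mu)\le\frac\delta{a_1(\mu\wedge1)}.\tag{D.2}$$

*The rungs.* A downward step has probability $h=E_\mu(X\wedge B)/B\ge a_1(\mu\wedge1)/B$. Let $y=h/(1-h)$. If $y\ge\xi/B$, then each move is downward with probability at least $1/(1+B)$. Otherwise each move is upward with probability at least $1/(1+B^{d-1})$.

Since $d$ consecutive moves in one direction take the arm off the rungs, the expected number of moves is at most $d(1+B^d)^d$. The mean wait for a move is at most $1/h$. By (D.2), the rungs contribute to $c_n$ at most
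$$(\log n)^{O(1)}E_g[\sigma(\mu)(\mu\vee1)]\le(\log n)^{O(1)}\big[p(\sqrt\delta)+O(\sqrt\delta)\big]\to0.$$
Thus $c_n\to\lambda$.

*Acceptance.* The gambler's ruin formula gives
$$A(\mu)=\frac{\sigma(\mu)}{\sum_{j=0}^{d-1}(y/\xi)^j+(By/\xi)^d}\le\frac1{1+[a_1(\mu\wedge1)/\xi]^d}.\tag{D.3}$$
Let $\mu=x\xi$ with $x$ fixed. Then $\sigma\to1$ by (D.2). Also $By/\xi\to x$ by (C2), so $y/\xi\to0$. Hence $A(x\xi)\to1/(1+x^d)$.

Since $d>\beta+1$, the bound in (D.3) justifies dominated convergence near 0, and shows that the rest of the range contributes $O(\xi^d)$. As in (5.3), with $d$ in place of $m$,
$$E_gA\sim\frac{\lambda(\beta+1)}{J_\beta(d)\,n\zeta_n},\qquad nE_g[\mu A]\to\lambda\beta.$$
Substituting into (D.1) completes the proof. ∎

## E. Proof of Theorem 4

**Proof of (a).** The lower bound is the one stated by Chan and Hu, and here it has a short proof. An arm that is tried is played between 1 and $n$ times. If it is first played at trial $t$, then its discounted number of plays is between $\gamma^{t-1}$ and $n\gamma^{t-1}$. So its expected contribution to $R_n-n\rho$, or to $\tilde R_n-n\rho$, is at least a non-negative multiple of
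$$E_g(\mu-\rho)^+-nE_g(\rho-\mu)^+.$$
For $\rho=\theta\zeta_n$ with $\theta<1$, this tends to $\lambda(1-\theta^{\beta+1})>0$.

For the upper bound, fix $r>\beta+1$ and a small $\epsilon>0$. Choose $\Lambda$ so large that
$$\int_1^\infty\frac{x^\beta}{\Lambda\vee\epsilon x^r}\,dx\le\epsilon.\tag{E.1}$$
Let $S(z)=P(Z>z)$. The ratio $S(z)/S(\frac z{1+\epsilon})$, where it is defined, has infimum 0. Otherwise $S$ would be bounded below by a negative power of $z$ for large $z$, and some moment of $Z$ would be infinite. Hence there are constants $z$ and $D$ with $DS(z)\le\epsilon$ and $DS(\frac z{1+\epsilon})=\Lambda$.

Consider the one-state test that discards the arm after a loss $X$ with probability
$$\Big[1\wedge\frac\epsilon n\Big(\frac X{\zeta_n}\Big)^r\Big]\vee\frac Dn\mathbf 1_{\{X>z\zeta_n\}}.$$
Let $h(\mu)$ be the mean of this probability, so that $T$ is geometric with mean $1/h(\mu)$. Let $\eta_n=\zeta_n(n/\epsilon)^{1/r}$, which tends to 0. We bound $E_g[\mu(T\wedge n)]$ over three ranges.

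- For $\mu\le(1+\epsilon)\zeta_n$, the bound $T\wedge n\le n$ gives a contribution of at most $\lambda\beta+O(\epsilon)$.
- For $(1+\epsilon)\zeta_n<\mu\le\eta_n$, we have $nh(\mu)\ge P(Z\ge1)[\Lambda\vee\epsilon(\mu/\zeta_n)^r]$. By (E.1) the contribution is $O(\epsilon)$.
- For $\mu>\eta_n$, we have $h(\mu)\ge P(Z\ge1)>0$, and $h(\mu)\to1$ for fixed $\mu$. The contribution tends to $E_g\mu=\lambda$.

Thus $E_g[\mu W]\le E_g[\mu(T\wedge n)]\le\lambda(\beta+1)+O(\epsilon)$ for large $n$.

For $\mu\le\zeta_n$ we have $nh(\mu)\le\epsilon(1+EZ^r)$. Both $P_\mu(T\ge n)$ and $Q(\mu)$ are at least $1-nh(\mu)$. So both $P_g(T\ge n)$ and $E_gQ$ are at least $[1-O(\epsilon)]p(\zeta_n)$, where $p(\zeta_n)\sim\lambda(\beta+1)/(n\zeta_n)$.

By Wald's identity, $R_n\le E_g[\mu(T\wedge n)]/P_g(T\ge n)$. Together with (2.4), this bounds both regrets by $[1+O(\epsilon)]n\zeta_n$. Now let $\epsilon\to0$. ∎

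**Proof of (b).** Lemma 6 gives the upper bound, since the ladder there does not depend on $Z$. For the lower bound we vary the shape and the mean together, in such a way that the test faces a Bernoulli problem.

Fix $0<\theta<J_\beta(m)$. For a function $q$ on $[1/K,K]$ let
$$\mathcal I_K(q)=\beta(\beta+1)\int_{1/K}^K(\theta-x)q(x)x^{\beta-1}dx.$$
Let $K_j\to\infty$ and $\xi^{(j)}\to\xi\in[0,\infty]$. Use dominated convergence on $x<\theta$ and Fatou's lemma on $x>\theta$. This shows that $\limsup_j\mathcal I_{K_j}(\ell(\cdot/\xi^{(j)}))$ is $-\infty$ if $\xi=\infty$, and otherwise is at most
$$(\beta+1)\theta H_0\xi^\beta-\beta H_1\xi^{\beta+1}\le[\theta/J_\beta(m)]^{\beta+1}<1.$$
By compactness of $[0,\infty]$, we can therefore fix $\epsilon>0$ and $K>\theta\vee\theta^{-1}$ such that
$$\sup_{0<\xi\le\infty}\mathcal I_K(\ell(\cdot/\xi))\le1-3\epsilon,\qquad(\beta+1)\theta K^{-\beta}\le\epsilon.\tag{E.2}$$

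*The family of shapes.* Let $\eta>0$ be small. For $c\in[\eta^2,\eta]$ put $u(c)=(c-\eta^4)/(1-\eta^4)$. Let $Y_c$ be uniform on $(0,2)$ with probability $u(c)$, and uniform on $(0,2\eta^4)$ otherwise. Then $EY_c=c$, so $Z_c=Y_c/c$ is a bounded member of $\mathcal Z$. Also $y(u(c))=c[1+O(\eta)]$.

Take any sequence of stationary $m$-state algorithms that does not depend on $Z$. Let $Q_n(s,c)=1-E\gamma^T$ when the test for horizon $n$ is given losses distributed as $s\zeta_nY_c$. An arm with shape $Z_c$ and mean $x\zeta_n$ corresponds to $s=x/c$. Put
$$D_n(c)=\mathcal I_K\big(x\mapsto Q_n(x/c,c)\big).$$

*Averaging over shapes.* For fixed $s$, a loss can be generated from a Bernoulli$(u(c))$ variable by a randomization that does not depend on $c$. So $Q_n(s,c)$ is the function $Q$ of an $m$-state Bernoulli test, evaluated at $u(c)$.

If $K/\eta\le s\le1/(K\eta^2)$, then $x/s\in[\eta^2,\eta]$ for all $x\in[1/K,K]$. For such $s$, Lemma 1 with $\rho=u(\theta/s)$ and (E.2) give
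$$\mathcal I_K\big(x\mapsto Q_n(s,x/s)\big)\le1-3\epsilon+O(\eta).$$
Here we used that $x\ell'(x)$ is bounded.

In the double integral $\int_{\eta^2}^\eta D_n(c)\,dc/c$, change variables from $(c,x)$ to $(s,x)$. The values of $s$ just considered have measure $\log(1/\eta)-2\log K$ under $ds/s$. The other values that occur have measure $4\log K$, and the inner integral is bounded by a constant that does not depend on $\eta$ or $n$. Hence, for a sufficiently small fixed $\eta$ and all $n$,
$$\frac1{\log(1/\eta)}\int_{\eta^2}^\eta D_n(c)\,\frac{dc}c\le1-2\epsilon.$$
The functions $D_n$ are uniformly bounded. By Fatou's lemma there is a single $c$ with $\liminf_nD_n(c)\le1-2\epsilon$.

*The regret for this shape.* Let $Z=Z_c$, and split $E_g[(\mu-\theta\zeta_n)W]$ at $\zeta_n/K$ and $K\zeta_n$. By (E.2) the lowest range contributes at least $-\lambda\epsilon+o(1)$. By (2.1) the middle range contributes $-\lambda D_n(c)+o(1)$. Since $W\ge1$, the highest range contributes at least $E_g\mu+o(1)=\lambda+o(1)$.

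The sum is positive for infinitely many $n$. By (2.3), $\limsup_n\tilde R_n/(n\zeta_n)\ge\theta$ for this bounded $Z$. Since $\theta<J_\beta(m)$ was arbitrary, (b) follows. ∎
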